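# The Price of a Moving Root: Sharp Network Factors for FAB and Push–Pull over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Wang, Yao and Zhang (2026) proved that their bilevel algorithm FAB and its single-level form, Push–Pull, converge over time-varying strongly connected digraphs. Their rates carry the factor $(ab)^{-n}$, where $n$ is the number of agents and $a,b$ bound the nonzero pull and push weights from below. We determine how far the connectivity assumption and this factor can be improved. With self-loops and sufficiently small step sizes, the rates survive as soon as the pull and push graphs share a root in every round, even if that root moves arbitrarily. The factor is $\max(a,b)^{-n}$ for strongly connected graphs, $\min(a,b)^{-n}$ for a fixed root, and $(ab)^{-n}$ for a moving root. For $a,b\le1/4$ and large $n$, each of the three is optimal for these algorithms, up to a polynomial in $n/(ab)$. Under the same conditions, in the two rooted classes, the best constant step size leaves an iteration complexity of at least the square of the factor. The square is attained on networks with polynomial mixing times.

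## 1 Introduction

Push–Pull (Xin & Khan, 2018; Pu et al., 2021) mixes decision variables with a row-stochastic matrix and gradient trackers with a column-stochastic one. On a *static* network, neither matrix needs a strongly connected graph. It suffices that some agent, a *common root*, can be reached by every tracker and can reach every decision variable. This lets one method cover server–worker, hierarchical and peer-to-peer systems.

The theory for *time-varying* networks asks for strong connectivity, in each round or over bounded windows (Saadatniaki et al., 2020; Nedić et al., 2025). Under that assumption, Ma et al. (2026) obtained the rate $O((ab)^{-n}K^{-2/3})$ for FAB and $O((ab)^{-n}K^{-1})$ for nonconvex Push–Pull, after $K$ iterations. They asked whether the dependence on $n$ can be made polynomial.

### 1.1 A Motivating Example

Suppose that two agents take turns as the server. In each round, every other agent pushes half of its tracker to the current server and averages its model with the server's model. No union of the pull graphs is strongly connected, so the time-varying results above do not apply. The server changes, so the static results do not apply either. Our theorems cover this system and its extension to arbitrary, changing aggregation trees.

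### 1.2 Contributions

We address the following question: *What connectivity do FAB and Push–Pull need on a changing network, and what does each level of connectivity cost?*

(i) We prove that a common root in each round suffices for both rates, without a warm start. Under arbitrary switching, this condition is also necessary.

(ii) We determine the network factor at small step sizes in three classes of networks. The lower bounds hold for $a,b\le1/4$ and large $n$. Under the assumptions of Ma et al., $(ab)^{-n}$ improves to $\max(a,b)^{-n}$ and no further, so it cannot be made polynomial. Their factor is the exact one for a moving root.

(iii) In the two rooted classes, we construct convex problems on which Push–Pull fails unless its constant step size is exponentially small. With a moving root, the tuned complexity is at least $(ab)^{-2n}$, up to polynomial factors. We match this bound when the mixing times are polynomial.

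### 1.3 Related Work and Challenges

**Push–Pull with a common root.** The static theory is due to Pu et al. (2021), with a nonconvex extension by You & Pu (2025). Zhu et al. (2024) allow asynchronous activation of a fixed pair of rooted graphs. Pu et al. (2018) tested time-varying leader–follower networks numerically. We know of no earlier guarantee for a moving root.

**Effective step size.** The inner product of the two Perron vectors scales the step size in Liang et al. (2025). Wang et al. (2026) use its periodic analogue to prove a loss of linear speedup under gradient noise. Both works assume strong connectivity.

**Consensus and random walks.** Consensus over changing rooted graphs is well understood (Cao et al., 2008; Charron-Bost et al., 2015), and Lemma A.1 comes from that literature. Our hard network forces a random walk to take many self-loops, an idea of Avin et al. (2008) that also appears in Olshevsky & Tsitsiklis (2013).

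**Technical challenges.** The analysis of Ma et al. bounds every agent's pull and push weights below by $a^n/n$ and $b^n/n$. On rooted graphs, these weights can be arbitrarily small, even at the current root. We show that the two bounds remain true for the root *in geometric mean over time*. For the lower bound, one network must lose both $a^n$ and $b^n$ using the same $n$ agents. We achieve this by letting the two channels take turns on shared links.

**Notation.** Put $N=n/(ab)$. We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le CN^CY$, where $C$ depends only on the constants $L,\mu$ below. A hypothesis $X\ll Y$ means $X\le Y/(CN^C)$ for a sufficiently large such $C$. Let $A(l,k)=A^{l-1}\cdots A^k$, with $A(k,k)=I$, and define $B(l,k)$ likewise. A bar denotes the average over agents.

## 2 Methodology

The agents minimize $\mathcal F^*(x)=F(x,y^*(x))$, where $y^*(x)=\arg\min_yG(x,y)$, $F=\frac1n\sum_if_i$ and $G=\frac1n\sum_ig_i$. Both algorithms have the form

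$$
\begin{aligned}
w_i^{k+1}&=\textstyle\sum_jA^k_{ij}w_j^k-\gamma t_i^k,\\
t_i^{k+1}&=\textstyle\sum_jB^k_{ij}t_j^k+V_i(w_i^{k+1})-V_i(w_i^k),\qquad t_i^0=V_i(w_i^0).
\end{aligned}\tag{1}
$$

Push–Pull with step size $\eta$ takes $w=x$, $V_i=\nabla f_i$ and $\gamma=\eta$.

FAB uses the local penalty $\mathcal L_i=f_i(x,y)+\lambda(g_i(x,y)-g_i(x,z))$. With step sizes $\eta_x=\nu\eta$ and $\eta_y=\eta_z=\eta$, it is (1) for

$$
w=(x,y,z),\qquad V_i=\lambda^{-1}(\nu\nabla_x\mathcal L_i,\ \nabla_y\mathcal L_i,\ -\nabla_z\mathcal L_i),\qquad\gamma=\eta\lambda. \tag{2}
$$

### 2.1 Three Classes of Networks

The *pull graph* of round $k$ has an arc $j\to i$ when $A^k_{ij}>0$. The *push graph* has that arc when $B^k_{ij}>0$. A *pull root* reaches all agents in the pull graph, and a *push root* is reached by all agents in the push graph. A *common root* is both. We attach a number $\chi$ to each of three nested classes.

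| Class | Requirement in every round | $\chi$ |
|---|---|---|
| S | Both graphs are strongly connected | $\max(a,b)$ |
| F | One fixed agent is a common root | $\min(a,b)$ |
| M | Some agent $r_k$ is a common root | $ab$ |

Ma et al. study the networks in class S whose two graphs coincide.

The *mixing time* $\tau_A$ is the least $t\ge1$ such that, for every $k$, any two rows of $A(k+t,k)$ are within $\ell_1$-distance $1/2$. Define $\tau_B$ using the columns of $B(k+t,k)$, and put $\tau=\tau_A\tau_B$. Lemma A.1 gives $\tau\lesssim(ab)^{-n}$ in all three classes.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Mixing Matrices).** Each $A^k$ is row-stochastic and each $B^k$ is column-stochastic. Their diagonals are positive, and their nonzero entries are at least $a$ and $b$, respectively.

**Assumption 3.2 (Smoothness).** Each $f_i$ is nonnegative and $L$-Lipschitz in $y$. Each $g_i$ is $\mu$-strongly convex in $y$. All these functions have $L$-Lipschitz gradients and Hessians. The agents start from a common point with $y^0=z^0$, at which $f_i$, $\|\nabla f_i\|$ and $\|\nabla g_i\|$ are at most $L$.

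For single-level problems, we need only nonnegativity, Lipschitz gradients and the condition on the starting point.

### 3.2 Convergence Rate of FAB

**Theorem 3.3.** Suppose that Assumptions 3.1–3.2 hold and that the network is in class S, F or M. Let $\nu=(1+2L^2/\mu^2)^{-1}$, $\lambda\ge\max(1,2L/\mu)$ and $0<\eta\lambda\ll\chi^n/\tau$. Then FAB satisfies

$$
\min_{k<K}\Big(\|\nabla\mathcal F^*(\bar x^k)\|^2+\frac1n\sum_i\|w_i^k-\bar w^k\|^2\Big)\lesssim\frac1{\lambda^2}+\frac{\chi^{-n}}{\eta K}.
$$

**Impact of the penalty parameter.** The bound of Ma et al. has the same form, with $(ab)^{-n}$ in place of $\chi^{-n}$. Taking $\lambda\propto K^{1/3}$ and $\eta\propto K^{-1/3}$ gives their $K^{-2/3}$ rate.

**Impact of the network size.** The *network factor* $\chi^{-n}$ is the coefficient of $1/(\eta K)$. In both analyses, the admissible step size is also exponentially small in $n$. Section 4 examines these two costs separately.

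### 3.3 Convergence Rate of Single-Level Push–Pull

**Theorem 3.4.** Under the same network assumptions and the single-level form of Assumption 3.2, Push–Pull with $0<\eta\ll\chi^n/\tau$ satisfies

$$
\min_{k<K}\Big(\|\nabla F(\bar x^k)\|^2+\frac1n\sum_i\|x_i^k-\bar x^k\|^2\Big)\lesssim\frac{\chi^{-n}}{\eta K}.
$$

Class M cannot be enlarged by admitting further pairs of matrices.

**Proposition 3.5.** Let $\mathcal M$ be a set of pairs $(A,B)$ satisfying Assumption 3.1. The following are equivalent.

1. Every pair in $\mathcal M$ has a common root.
2. For every sequence from $\mathcal M$, all nonnegative $L$-smooth $f_i$ and all initial points, Push–Pull with any sufficiently small constant step size drives the gradient and the consensus error to zero.

## 4 Lower Bounds

In this section, $a,b\le1/4$ and $n$ exceeds an absolute constant. The instances have scalar convex $f_i(x)$ and satisfy Assumption 3.2 with absolute constants. They become bilevel instances on taking $g_i=y^2/2$ and $y^0=z^0=0$. The $x$-iterates of FAB are then those of Push–Pull with step size $\eta_x$. Hence the results apply to FAB for every choice of $\lambda,\eta_y,\eta_z$.

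**Theorem 4.1 (The factor is sharp).** Each of the classes S, F and M contains a network with $\tau\lesssim1$ and the following property. For every $\eta>0$ and $K\ge\chi^{-n}$, there is an instance with identical $f_i$ on which

$$
\min_{k<K}|\nabla F(\bar x^k)|^2\gtrsim\min\Big\{1,\frac{\chi^{-n}}{\eta K}\Big\}.
$$

This holds for all step sizes in $[0,\eta]$, even if they vary across agents and rounds. In class S, the pull and push graphs of the network coincide.

**Theorem 4.2 (Larger steps fail).** Each of the classes F and M contains a network with $\tau\lesssim1$ for which there is a threshold $\eta_*\lesssim\chi^n$ with the following property. For every constant step size $\eta\in[\eta_*,2]$, some instance has $|\nabla F(\bar x^k)|\gtrsim1$ for all $k\ge0$.

**Corollary 4.3 (Tuned complexity).** Consider the networks in class F or M with $\tau\le\bar\tau$, where $1\ll\bar\tau$. Let $K^*(\delta)$ be the worst-case number of iterations needed to reach gradient norm $\delta\ll1$, under the best constant parameters for this class. For Push–Pull,

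$$
\chi^{-2n}\delta^{-2}\lesssim K^*(\delta)\lesssim\bar\tau\,\chi^{-2n}\delta^{-2}.
$$

For FAB, the same bounds hold with $\delta^{-3}$ on the right.

*Proof.* The upper bounds follow from Theorems 3.3–3.4. Step sizes above $2$ fail for $f_i=(x-1)^2/2$ on a static directed cycle with weights $1/2$, where Push–Pull is gradient descent. Theorem 4.2 excludes $[\eta_*,2]$. For the remaining step sizes, apply Theorem 4.1 with $\eta=\eta_*$ and $K=\max(K^*,\lceil\chi^{-n}\rceil)$. ∎

## 5 Conclusion

FAB and Push–Pull need only a common root in each round. When $a=b\le1/4$, replacing strong connectivity by a fixed root leaves the network factor unchanged, while letting the root move squares it. Our lower bounds concern these two algorithms, and they do not address the exponent of $K$ in FAB. Without a bound on mixing, the tuned dependence on $n$ in class M lies between $(ab)^{-2n}$ and $(ab)^{-3n}$. We leave that gap open.

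## Appendix A. Proofs for Section 3

### A.1 Preliminaries

The *push walk* runs forward in time and moves from $j$ to $i$ with probability $B^k_{ij}$. The *pull walk* runs backward in time and moves from $i$ to $j$ with probability $A^k_{ij}$. For either walk, the set of possible positions never shrinks. It grows in any round whose common root lies outside it.

Let $\beta_0$ be uniform and $\beta_{k+1}=B^k\beta_k$. Choose probability vectors with $\alpha_k^\top=\alpha_{k+1}^\top A^k$; they exist by compactness and a diagonal argument. Define the *overlap* $\omega_k=\alpha_{k+1}^\top\beta_k\in[0,1]$.

**Lemma A.1.** In class M, $\tau_A\lesssim a^{-n}$ and $\tau_B\lesssim b^{-n}$.

*Proof.* Start two pull walks. While their sets of possible positions are disjoint, one set misses the root and grows. The sets therefore meet within $n-1$ rounds. Any two rows of a product of $n-1$ matrices thus have total variation distance at most $1-a^{n-1}$. This coefficient is submultiplicative. The push case is identical. ∎

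### A.2 Proof Sketch

We first show that the overlap is $\gtrsim\chi^n$ at least once in every short window. Next, we construct a Lyapunov function that decreases over each window. Finally, we apply it to the vector fields of Push–Pull and FAB.

### A.3 The Overlap at a Moving Root

**Lemma A.2.** Put $\psi=(ab)^n/(4n^2)$ and $\ell=\lceil2n\log_2(1/\psi)\rceil\lesssim1$. In each class, any $\ell$ consecutive rounds include one with $\omega_k\ge\chi^n/(2n^2)$.

*Proof.* **Class M.** Let $\tilde\beta_k(i)=\max(\beta_k(i),\psi)$ and $\Pi_k=\prod_i\tilde\beta_k(i)\in[\psi^n,1]$. In the push graph of round $k$, take a simple path $i_0\to\dots\to i_s=r_k$ from an agent with $\beta_k(i_0)\ge1/n$.

For $1\le j\le s$, we have $\tilde\beta_{k+1}(i_j)\ge b\tilde\beta_k(i_{j-1})$. Every other agent, including $i_0$, has $\tilde\beta_{k+1}(i)\ge b\tilde\beta_k(i)$ by its self-loop. Multiplying these $n$ inequalities gives

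$$
\Pi_{k+1}\ge b^n\,\Pi_k\frac{\tilde\beta_k(i_0)}{\tilde\beta_k(r_k)},
\qquad\text{so}\qquad
\tilde\beta_k(r_k)\ge\frac{b^n}{n}\cdot\frac{\Pi_k}{\Pi_{k+1}}.
$$

The same argument applies in reverse time to $\tilde\alpha_k=\max(\alpha_k,\psi)$. Telescoping both over a window of $\ell$ rounds yields

$$
\prod_k\tilde\alpha_{k+1}(r_k)\tilde\beta_k(r_k)\ge(4\psi)^\ell\psi^{2n}\ge(2\psi)^\ell .
$$

Some round therefore has $\tilde\alpha_{k+1}(r_k)\tilde\beta_k(r_k)\ge2\psi$. Both factors are at most $1$, so both exceed $\psi$ and neither is truncated. Hence $\omega_k\ge2\psi$.

**Classes S and F.** Fix $k$, and define

$$
X_j=\{i:\beta_k(i)\ge b^j/n\},\qquad Y_j=\{i:\alpha_{k+1}(i)\ge a^j/n\}.
$$

If $j>k$, then $X_j$ contains every agent. Otherwise, it contains all possible positions of a push walk started $j$ rounds earlier from a heaviest agent. The analogous statement holds for $Y_j$.

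In class S, both $X_{n-1}$ and $Y_{n-1}$ contain every agent. Thus $\omega_k\ge\max(a,b)^n/n$.

In class F, each of $X_j,Y_j$ either contains the root or has more than $j$ elements. Let $j_1,j_2\le n-1$ be the first indices at which $X_j$ and $Y_j$, respectively, contain the root. If $j_1+j_2\le n$, the root contributes at least $\min(a,b)^n/n^2$ to $\omega_k$. Otherwise, choose $j<j_1$ and $j'<j_2$ with $j+j'=n-1$. Then $X_j$ and $Y_{j'}$ intersect, and a common element gives the same bound. ∎

### A.4 Descent in the Lyapunov Function

Consider (1) with $O(1)$-Lipschitz fields $V_i$ and their average $V$. Suppose that an $O(1)$-smooth function $U\ge0$ satisfies

$$
\langle\nabla U,V\rangle\ge\tfrac12\|V\|^2,\qquad\|\nabla U\|\lesssim\|V\|. \tag{3}
$$

For a stacked vector, let $\|\cdot\|_1$ be the sum of the agents' Euclidean norms. Let $\operatorname{diam}$ be the largest distance between two agents' entries. Define

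$$
\hat w^k=\sum_i\alpha_k(i)w_i^k,\qquad v_k=\|V(\hat w^k)\|,\qquad c_k=\operatorname{diam}(w^k),
$$
$$
e_i^k=t_i^k-\beta_k(i)\sum_jt_j^k,\qquad\rho_k^2=\|e^k\|_1^2+\tau_B^2c_k^2 .
$$

Over the window starting at $k$, put $\Omega_k=\sum_{l=k}^{k+\ell-1}\omega_l$ and $R_k^2=\sum_{l=k}^{k+\ell-1}\rho_l^2$. Lemma A.2 gives $\chi^n\lesssim\Omega_k\le\ell$.

**Lemma A.3.** Let $\gamma\ll\chi^n/\tau$. For any initial points, there are numbers $W_k$ with $0\le W_k-U(\hat w^k)\lesssim\rho_k^2$ such that

$$
W_k-W_{k+\ell}\ge\tfrac1{32}\big(\gamma\Omega_kv_k^2+R_k^2/\tau\big),\qquad
\|\hat w^{k+\ell}-\hat w^k\|\lesssim\gamma(\Omega_kv_k+R_k). \tag{4}
$$

*Proof.* Column stochasticity gives $\sum_it_i^k=\sum_iV_i(w_i^k)$. Hence $\|t^k\|_1\lesssim v_k+\rho_k$. With $\Delta_i^k=V_i(w_i^{k+1})-V_i(w_i^k)$, we have

$$
e^{k+1}=B^ke^k+(I-\beta_{k+1}\mathbf 1^\top)\Delta^k,\qquad\|\Delta^k\|_1\lesssim c_k+\gamma\|t^k\|_1. \tag{5}
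$$

Pull steps never increase the diameter, and $\tau_A$ of them halve it. Push steps do the same for $\|\cdot\|_1$ on zero-sum vectors, with $\tau_B$ in place of $\tau_A$. Therefore

$$
C_k:=\sum_{l\ge k}\operatorname{diam}(A(l,k)w^k)^2\le2\tau_Ac_k^2,\qquad
E_k:=\sum_{l\ge k}\|B(l,k)e^k\|_1^2\le2\tau_B\|e^k\|_1^2 .
$$

The triangle inequality gives $\sqrt{C_{k+1}}\le\sqrt{C_k-c_k^2}+2\gamma\sqrt{2\tau_A}\,\|t^k\|_1$. Squaring, and treating $E_k$ in the same way, we obtain

$$
C_{k+1}-C_k\le-\tfrac12c_k^2+40\tau_A^2\gamma^2\|t^k\|_1^2,\qquad
E_{k+1}-E_k\le-\tfrac12\|e^k\|_1^2+40\tau_B^2\|\Delta^k\|_1^2 .
$$

Set $Z_k=E_k+M\tau_B^2C_k$, where $1\le M\lesssim1$ is large enough to absorb the $c_k$ term in (5). Then $Z_k\lesssim\tau\rho_k^2$. Since $\gamma\tau\ll1$,

$$
Z_{k+1}-Z_k\le-\tfrac14\rho_k^2+O^*(\gamma^2\tau^2)v_k^2 .
$$

The weighted average satisfies

$$
\hat w^{k+1}-\hat w^k=-\gamma\big(n\omega_kV(\hat w^k)+O^*(\rho_k)\big). \tag{6}
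$$

By smoothness, (3) and Young's inequality,

$$
U(\hat w^{k+1})-U(\hat w^k)\le-\tfrac12\gamma\omega_kv_k^2+\frac{\rho_k^2}{8\tau}+O^*(\gamma^2\tau)v_k^2 .
$$

Thus $W_k=U(\hat w^k)+Z_k/\tau$ obeys

$$
W_{k+1}-W_k\le-\tfrac12\gamma\omega_kv_k^2-\frac{\rho_k^2}{8\tau}+O^*(\gamma^2\tau)v_k^2. \tag{7}
$$

By (6) and $\gamma\ll1$, we have $|v_l-v_k|\le v_k/2+O^*(\gamma R_k)$ throughout the window. Consequently,

$$
v_l^2\ge v_k^2/8-O^*(\gamma^2R_k^2),\qquad v_l^2\lesssim v_k^2+\gamma^2R_k^2 .
$$

Summing (7) and using $\gamma\tau\ll\Omega_k$ proves the first part of (4). Summing (6) proves the second. ∎

Write $Q_k=v_k^2+R_k^2$. Inequality (4) implies

$$
W_k-W_{k+\ell}\gtrsim\gamma\chi^nQ_k. \tag{8}
$$

**Proof of Theorem 3.4.** Take $U=F$. The common start gives $W_0\lesssim1$. Summing (8) over multiples of $\ell$ below $K$ yields $\min_{k<K}Q_k\lesssim\chi^{-n}/(\eta K)$. The error in the theorem is $\lesssim Q_k$. ∎

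### A.5 Convergence Rate of FAB

**Step 1: A potential for the field (2).** Let $G^*(x)=\min_yG(x,y)$ and $\kappa=L/\mu$. In the spirit of potentials for gradient descent ascent (Yang et al., 2020), take

$$
U=F(x,y)/\lambda+G(x,y)+G(x,z)-2G^*(x)\ge0 .
$$

Since $\nabla G^*(x)=\nabla_xG(x,y^*(x))$ and $y^*$ is $\kappa$-Lipschitz, $U$ is $O(1)$-smooth. Its partial gradients are $\nabla_yU=V_y$, $\nabla_zU=V_z$ and

$$
\nabla_xU=V_x/\nu+2\big(\nabla_xG(x,z)-\nabla G^*(x)\big).
$$

The last term has norm at most $2\kappa\|V_z\|$. Now $2\kappa\|V_x\|\|V_z\|\le2\kappa^2\|V_x\|^2+\|V_z\|^2/2$ and the choice of $\nu$ give (3).

Strong convexity gives $G(x,y)-G^*(x)\le\|\nabla_yG(x,y)\|^2/(2\mu)$, and likewise at $z$. Also $\nabla_yG(x,y)=V_y-\nabla_yF/\lambda$ and $\|\nabla_yF\|\le L$. With $F_k=F(\hat x^k,\hat y^k)$, it follows that

$$
W_k\lesssim Q_k+(1+F_k)/\lambda. \tag{9}
$$

**Step 2: The initial phase.** Let $k_0$ be the first multiple of $\ell$ with $Q_k\le(1+F_k)/\lambda$. At earlier multiples, (9) gives $W_k\lesssim Q_k$. By (8), $W_k$ then decays geometrically from $W_0\lesssim1$.

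A nonnegative smooth function satisfies $U\gtrsim\|\nabla U\|^2$, so $W_k\gtrsim v_k^2$. Also $W_k\ge R_k^2/(32\tau)$ by (4). Hence $W_k\gtrsim1/(\tau\lambda)$ at the multiples before $k_0$. Since $\log\tau\lesssim1$,

$$
k_0\lesssim\frac{\log(2\tau\lambda)}{\gamma\chi^n}\lesssim\frac{\chi^{-n}}{\eta}. \tag{10}
$$

At those same multiples, the inequality $\gamma v_kR_k\le\gamma^2\tau v_k^2+R_k^2/\tau$ and (4) give

$$
\|\hat w^{k+\ell}-\hat w^k\|\sqrt{W_k}\lesssim\gamma(\Omega_kv_k+R_k)(v_k+R_k)\lesssim W_k-W_{k+\ell}.
$$

Each displacement is thus $\lesssim\sqrt{W_k}-\sqrt{W_{k+\ell}}$. Summing shows $\|\hat w^{k_0}-w^0\|\lesssim1$. Therefore $F_{k_0}\lesssim1$, and (9) gives $W_{k_0}\lesssim1/\lambda$.

**Step 3: The rate.** If $K\le2k_0$, Theorem 3.3 follows from (10), because the initial error is $O(1)$. Otherwise, summing (8) from $k_0$ gives some $k<K$ with $Q_k\lesssim\chi^{-n}/(\lambda\gamma K)$.

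Let $\mathcal L=\frac1n\sum_i\mathcal L_i$ and $y_\lambda^*(x)=\arg\min_y(F+\lambda G)$. Under Assumption 3.2 and $\lambda\ge2L/\mu$, the penalty approximation bound states that

$$
\|\nabla\mathcal F^*(x)-\nabla_x\mathcal L(x,y_\lambda^*(x),y^*(x))\|=O(1/\lambda)
$$

(Kwon et al., 2023; Chen et al., 2025, Lemma 4.1).

Strong convexity gives $\|y-y_\lambda^*\|\le2\|V_y\|/\mu$ and $\|z-y^*\|\le\|V_z\|/\mu$. Moreover, $\nabla_x\mathcal L=\lambda V_x/\nu$ is $O(\lambda)$-Lipschitz. Applying these facts at $\bar w^k$ yields

$$
\|\nabla\mathcal F^*(\bar x^k)\|^2\lesssim\lambda^{-2}+\lambda^2Q_k\lesssim\lambda^{-2}+\chi^{-n}/(\eta K).
$$

The consensus error is at most $Q_k$. This proves Theorem 3.3. ∎

### A.6 Proof of Proposition 3.5

If statement 1 holds, (8) gives $Q_k\to0$, and statement 2 follows. Conversely, take a pair with no common root and use it in every round. Unspecified objectives below are zero.

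*There is no pull root.* Two disjoint nonempty sets have no incoming pull arcs. Start them at different values. They never agree.

*There is no push root.* Two disjoint nonempty sets have no outgoing push arcs. Give $L(x-1)^2/2$ to an agent in the first and $L(x+1)^2/2$ to an agent in the second. Convergence would force $x^k\to0$, and hence $\eta t^k=Ax^k-x^{k+1}\to0$. However, the sum of the trackers in the first set would tend to $-L$.

*The two root sets are nonempty and disjoint.* Give $L(x-1)^2/2$ to a push root, and start at $0$. Trackers vanish outside the set of push roots. Pull roots pull only from one another, so they remain at $0$. ∎

## Appendix B. Proofs for Section 4

### B.1 The Ladder Network

In class S, first replace both $a$ and $b$ by their maximum. Then $\chi\le\min(a,b)$ and $N\le n\chi^{-2}$ in every class. In particular, $\chi^n\ll1$ for large $n$.

Let $m$ be the least integer with $\zeta:=\chi^{-m}\ge51N^2$. Then $2\le m=O(\log n)$ and $\zeta\lesssim1$.

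**Agents.** Arrange the agents in $m$ *lanes*, each with one agent at every *stage* $0,\dots,S$, where $S=\lfloor n/m\rfloor-1$. Join the agents at stage $0$ in a directed cycle, and do the same at stage $S$. Insert the fewer than $m$ leftover agents into the stage-$0$ cycle, with no two adjacent. Fix a lane agent $p$ at stage $0$ and an agent $q$ at stage $S$. Note that $\chi^n\le\zeta^{-S}\lesssim\chi^n$.

**Arcs.** Both graphs always contain the self-loops, the two cycles, and all *down arcs* $s\to s-1$ along the lanes. *Opening* a lane adds its up arcs $s\to s+1$ for one round. The pull graph opens one lane in each round of a set $\mathcal A$, taking the lanes in rotation. The push graph does the same on a set $\mathcal B$.

**Schedule.** Choose densities as follows.

| Class | $\theta_A$ | $\theta_B$ |
|---|---|---|
| S | $1$ | $1$ |
| F, $a\le b$ | $1$ | $0$ |
| F, $a>b$ | $0$ | $1$ |
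| M | $\log a/\log(ab)$ | $\log b/\log(ab)$ |

Let $\mathcal B=\{k:\lfloor(k+1)\theta_B\rfloor>\lfloor k\theta_B\rfloor\}$. Let $\mathcal A=\mathcal B$ in class S, and let $\mathcal A$ be the complement of $\mathcal B$ otherwise. In $t$ consecutive rounds, a graph of density $\theta$ opens a given lane at most $\theta t/m+2$ times. In all cases,

$$
a\le\chi^{\theta_A},\qquad b\le\chi^{\theta_B}. \tag{11}
$$

**Weights.** In $B^k$, each agent gives weight $b$ to every outgoing arc except one, which receives the remainder. That arc is its down arc, or its cycle arc if it has no down arc. Define $A^k$ by the same rule, using incoming arcs and $a$. Degrees are at most $3$, including the self-loop, so each remainder is at least $1/2$.

The agent $p$ is always a push root, and $q$ is always a pull root. A graph with an open lane is strongly connected. Hence $p$ is a common root on $\mathcal A$ and $q$ is a common root on $\mathcal B$. The network belongs to the required class, and its two graphs coincide in class S.

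**Lemma B.1.** Put $t_0=\lceil50N\rceil$ and $t_1=t_0+2m+11$.

1. Suppose that $i'=p$ or $j-l\ge t_0$. Suppose also that $i=q$ or $k-j-1\ge t_0$. Then, for $l\le j<k$,
$$
[A(k,j+1)B(j,l)]_{ii'}\lesssim\chi^n,\qquad[\alpha_{j+1}^\top B(j,l)]_{i'}\lesssim\chi^n .
$$
2. There is $\sigma\gtrsim1$ such that, after any $t\ge t_1$ rounds, every push walk is at $p$ with probability at least $\sigma$. The same holds for pull walks at $q$. Consequently, $\tau\lesssim1$ and $\alpha_k(q)\ge\sigma$.

*Proof.* Let the *height* $H$ of a push walk be its stage. For a pull walk, use $S$ minus its stage, and give leftover agents height $S+1$. We write the argument for the push walk; the other is symmetric.

From a positive height, the walk descends with probability at least $1/2$ and ascends with probability at most $1/4$. Such a step multiplies $\mathbb E\,2^{H/2}$ by at most $0.96$. The probability of avoiding height $0$ for $t_0$ rounds is therefore at most

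$$
2^{n/2}(0.96)^{t_0}\le e^{-N}\le\zeta^{-S}.
$$

At heights $1,\dots,S-1$, the walk cannot change lanes. A step there multiplies $\mathbb E\,\zeta^H$ by at most $b+1/\zeta$ if the lane is closed, and by at most $\zeta(b+1/\zeta)$ if it is open. Consider a walk started at height $1$. The probability that it is at height $s\le S$ after $t\le t_0$ steps, all taken from these heights, is at most

$$
\zeta^{1-s}(b+1/\zeta)^t\zeta^{\theta_Bt/m+2}\le\zeta^{3-s}\big(1+1/(b\zeta)\big)^t\le e\,\zeta^{3-s}.
$$

Here we used (11) and $t_0\le b\zeta$.

Now take a walk that started at height $0$, or at least $t_0$ rounds ago. Sum over its last departure from height $0$ and its first subsequent arrival at height $s$. This gives

$$
\mathbb P(H\ge s)\lesssim\zeta^{-s},\qquad0\le s\le S .
$$

The first entry in part 1 is the inner product of a pull distribution and a push distribution. It is therefore $\lesssim\sum_s\zeta^{-(S-s)}\zeta^{-s}\lesssim\chi^n$. The second bound follows because $\alpha_{j+1}^\top$ is an average of the rows of $A(j+1+t_0,j+1)$.

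For part 2, the recursion $\mathbb E\,2^{H_{t+1}/2}\le0.96\,\mathbb E\,2^{H_t/2}+1$ gives $\mathbb E\,2^{H_t/2}\le26$ for $t\ge t_0$. Thus $H_t\le11$ with probability at least $1/2$. From there, a path padded with self-loops reaches $p$ in exactly $2m+11$ rounds. Its probability is at least $b^{11}\zeta^{-2}$. We may take $\sigma=(ab)^{11}\zeta^{-2}/2$. ∎

### B.2 Proof of Theorem 4.1

Fix a smooth convex function $\varphi\ge0$ that vanishes on $(-\infty,-3]$ and equals $u+2$ for $u\ge-1$. Give every agent $f_i(x)=\varphi(\delta x)$, with $0<\delta\le1$, and start at $0$.

While all iterates are at least $-1/\delta$, every gradient equals $\delta$, and $t^j=n\delta\beta_j$. Unrolling (1) gives

$$
|x_i^k|\le n\delta\eta\sum_{j<k}[A(k,j+1)\beta_j]_i .
$$

By Lemma B.1, all but $2t_0$ of these terms are $\lesssim\chi^n$. The others are at most $1$. Since $K\ge\chi^{-n}$, we get $|x_i^k|\le M\delta\eta\chi^nK$ for $k\le K$, with some $M\lesssim1$.

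Choose $\delta^2=\min\{1,1/(M\eta\chi^nK)\}$. By induction, all these iterates remain at least $-1/\delta$. Hence $\nabla F(\bar x^k)=\delta$ for every $k<K$. ∎

### B.3 Proof of Theorem 4.2

Trackers collect near $p$, while the consensus value is set near $q$. We add one agent that turns the gap between $x_p$ and $x_q$ into a tracker of the wrong sign and delivers it to $q$.

**The network.** Build the ladder on $n-1$ agents and add a *relay* $o$. No other agent pulls from $o$ or pushes to it. The relay has self-weights $a$ and $b$. It pulls from $q$ with weight $1-a$ and pushes to $p$ with weight $1-b$. There are two exceptions in each period $[jT,(j+1)T)$:

- In round $k_j=(j+1)T-3$, it pulls from $p$ instead.
- In round $k_j+1$, it pushes to $q$ instead. We call the amount sent a *packet*.

The common roots $p$ and $q$ are unaffected, and $\alpha_k(o)=0$. Either walk leaves $o$ in one round with probability at least $3/4$. Thus $\tau\lesssim1$, uniformly in $T$. Choose a multiple $T\lesssim1$ of $4$ with $T\ge4t_1$ and $2^{-T/(4\tau)}\le\chi^n$.

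**The instance.** Let $\chi^n\le\varepsilon\ll1$, let $\eta\in[\varepsilon,2]$, and put $h=\varepsilon/\eta\le1$. Set $f_p(x)=\varphi(\delta x)$ and $f_o(x)=hx^2/2$. All other objectives are zero, and $x^0=0$. We analyze the run with $f_p'\equiv\delta$ and justify this in Step 4. Hidden factors do not depend on $\varepsilon,\eta,\delta$ or $j$.

In this proof, start $\beta_k$ from the point mass at $p$. Then $e^0=0$ and $\beta_k(o)=0$. Lemma B.1 gives $\omega_k\lesssim\chi^n$. The sum of the trackers is $u_k=\delta+hx_o^k$.

We show by induction on $j$ that the packet of period $j$ is negative and that $\hat x^{(j+1)T}\ge\hat x^{jT}$. Assume both statements for earlier periods, and put $\Gamma=\max_{k\le(j+1)T}|u_k|$.

**Step 1: A priori bounds.** Let $s=\max_{k\le(j+1)T}\|t^k\|_1$. Since $\tau\lesssim1$, unrolling (1) gives $c_k\lesssim\eta s$. Every increment of an iterate is then $\lesssim\eta s$. The recursion in (5) gives $\|e^k\|_1\lesssim h\eta s=\varepsilon s$.

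It follows that $s\le\Gamma+O^*(\varepsilon s)$, so $s\le2\Gamma$. Up to time $(j+1)T$, we therefore have

$$
c_k\lesssim\eta\Gamma,\qquad\|e^k\|_1\lesssim\varepsilon\Gamma,\qquad|\hat x^{k+1}-\hat x^k|\lesssim\eta\varepsilon\Gamma. \tag{12}
$$

In any period $j'\le j$, the value $u_k$ is within $O^*(\varepsilon\Gamma)$ of $\delta+h\hat x^{j'T}$. By induction, these reference values are positive and nondecreasing. Hence

$$
\Gamma\le2(\delta+h\hat x^{jT}),\qquad u_k\ge\Gamma/2\quad\text{in period }j. \tag{13}
$$

**Step 2: The packet is negative.** For every agent $i$,

$$
x_i^k-\hat x^k=-\eta\sum_{l<k}\big(A(k,l+1)_{i,\cdot}-\alpha_{l+1}^\top\big)(u_l\beta_l+e^l).
$$

Terms with $l<k-T/4$ contribute $O^*(\eta\varepsilon\Gamma)$ by mixing. So do the remaining terms that contain $e^l$ or $\omega_l$. What is left is a sum of terms $-\eta u_l[A(k,l+1)\beta_l]_i$.

For $i=q$, Lemma B.1 bounds these terms as well, giving $|x_q^k-\hat x^k|\lesssim\eta\varepsilon\Gamma$. For $i=p$ and $k=k_j$, they are all nonpositive by (13). The last one is at most $-\eta\sigma\Gamma/2$. Thus

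$$
x_p^{k_j}-\hat x^{k_j}\le-\eta\sigma\Gamma/2+O^*(\eta\varepsilon\Gamma).
$$

Since $t_o^k=e_o^k$, we have $|t_o^k|\lesssim\varepsilon\Gamma$. In rounds $jT,\dots,k_j-1$, the relay pulls from $q$, so

$$
|x_o^{k+1}-\hat x^{k+1}|\le a|x_o^k-\hat x^k|+O^*(\eta\varepsilon\Gamma).
$$

Between times $jT+T/4$ and $k_j$, both $x_o^k-\hat x^k$ and the increments of $x_o^k$ are therefore $O^*(\eta\varepsilon\Gamma)$. The recursion

$$
t_o^{k+1}=bt_o^k+h(x_o^{k+1}-x_o^k)
$$

then gives $|t_o^{k_j}|\lesssim\varepsilon^2\Gamma$.

In round $k_j$, the relay pulls from $p$. Its iterate falls by at least $\frac38\eta\sigma\Gamma-O^*(\eta\varepsilon\Gamma)$. Hence $t_o^{k_j+1}\le-\sigma\varepsilon\Gamma/3$, and the packet is at most $-\sigma\varepsilon\Gamma/4$.

**Step 3: The weighted average moves uphill.** Fix $k$ in period $j$, and let $l=\max(0,k-T)$. On the ladder, $t^k$ is the sum of three transported parts: the trackers present at time $l$, the relay's later deliveries to $p$, and its later packets.

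By Lemma B.1, the first two parts contribute $O^*(\chi^n\Gamma)$ to $\alpha_{k+1}^\top t^k$. When $l=0$, this uses the fact that $t^0$ is supported at $p$. The packets are negative, so their contribution is nonpositive. At $k=k_j+2$, the new packet contributes at most $-\sigma^2\varepsilon\Gamma/4$, because $\alpha_{k+1}(q)\ge\sigma$.

Summing $\hat x^{k+1}-\hat x^k=-\eta\alpha_{k+1}^\top t^k$ over the period gives

$$
\hat x^{(j+1)T}-\hat x^{jT}\ge\eta\Gamma\big(\sigma^2\varepsilon/4-O^*(\chi^n)\big).
$$

Take $\varepsilon=\eta_*=M\chi^n$, with $M\lesssim1$ large enough to make the right side positive. For large $n$, we still have $\varepsilon\ll1$. This completes the induction.

**Step 4: The gradient stays large.** By (12)–(13), every iterate in period $j$ satisfies

$$
x_i^k\ge\hat x^{jT}-O^*(\eta\Gamma)\ge(1-O^*(\varepsilon))\hat x^{jT}-O^*(\eta\delta)\ge-O^*(\eta\delta).
$$

Since $\eta\le2$, we can choose $\delta\gtrsim1$ so that all iterates are at least $-1/\delta$. This justifies the use of $f_p'\equiv\delta$. Finally, for every $k$,

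$$
n\nabla F(\bar x^k)=\delta+h\bar x^k\ge\delta-O^*(\varepsilon\delta)\ge\delta/2 .\qquad∎
$$
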